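# Who Wakes Whom: The Price of Communicating Through Actions in Slowly Switching Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate at which an agent can communicate through its actions in a Markov decision process (MDP), and the reward it gives up to do so, are known. We ask what such communication is worth to a team. Several agents control a finite MDP whose state they all observe. A hidden mode, switching at rate $\varepsilon$, governs the rewards, the transitions and the agents' private signals. We assume that the modes are unichain with common transition supports, have unique optimal actions, and have distinct optimal state statistics. Suppose every mode can switch to every other. We prove that, as $\varepsilon\to0$, the best decentralized policy loses $O(\varepsilon\log(1/\varepsilon))$, $\Theta(\sqrt\varepsilon)$ or $\Theta(1)$ in average reward against a team that knows the mode. A finite test decides which case holds. In the first case, under one further identifiability condition, we determine the exact coefficient of $\varepsilon\log(1/\varepsilon)$. It is the cost of the cheapest *cascade*, in which agents become convinced of a change one after another and then spend reward to convince the rest. The formula applies to almost every model with at least two states.

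## 1 Introduction

A robot that notices a change in its task and has no radio can still alert its teammates by moving in a way they do not expect. This sacrifices reward now for coordination later. How sure should the robot be before it does so? Whom should it alert first? How much does the team lose by having no radio?

Wu, Chen and Gündüz (2025) treat an MDP as a channel from actions to states and determine its capacity $C(V)$ under a reward constraint $V$. Their message is unrelated to the task, and their receiver does not act. They leave open whether such communication improves the control performance of a multi-agent system. This question is harder because no message is prescribed. The agents must decide what to say and when, and the listeners' actions alter the channel. The problem is a decentralized partially observable MDP (Dec-POMDP).

In this paper, we solve it to leading order when the agents share the MDP state and the hidden part of the environment changes slowly. A departure from the optimal policy costs a fixed amount, so the team can afford false alarms only about as often as true changes. An agent must therefore keep its old behavior until its *own* observations contain about $\log(1/\varepsilon)$ nats of evidence for a change. After that it may act freely, and its actions supply evidence to the others. We show that this constraint alone determines the leading term of the loss.

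**Contributions.** The assumptions below are stated in Section 3. (1) Under A1–A4, when every pair of modes admits a cascade, we determine the optimal team reward up to $o(\varepsilon\log(1/\varepsilon))$. This covers any number of agents, correlated signals and all history-dependent policies. (2) Under A1–A3, with all switching rates positive, we show that only three regimes occur and characterize each. (3) We give an explicit deterministic policy that approaches the optimum in (1). (4) We relate the answer to $C(V)$ and compute the leading-order value of a dedicated channel.

## 2 Related Work

Communication through actions has been extended to linear quadratic Gaussian systems by Chen and Gündüz (2025). Chen and Gündüz (2026) use it to coordinate a leader and a follower. They optimize within a family of linear schemes and compare with an explicit-communication lower bound. Optimizing over all policies is difficult whenever signaling is useful (Witsenhausen, 1968), and finite-horizon Dec-POMDPs are NEXP-complete (Bernstein et al., 2002). Gossner, Hernández and Neyman (2006) obtain an exact answer for a repeated game in which one player knows the future states. Our agents have only causal information and control a system with memory.

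The work closest to our converse is Brandl (2025). In social learning with a fixed hidden state, he bounds the slowest agent's learning rate by the best individual divergence, using the first agent to leave a consensus. We use this idea too, and Corollary 2(a) is the counterpart of his bound. Our formula also requires a constraint on every later agent, whose observations are shaped by those who have already deviated.

Shomorony et al. (2012) prove a related principle for bursty traffic in a Gaussian diamond network: a relay should be synchronized or unused. They build on capacity per unit cost (Verdú, 1990) and its asynchronous version (Chandar, Tchamkerten and Tse, 2013). An ordering of nodes combined with a linear program appears in accumulative broadcast (Marić and Yates, 2004). There, decoding before transmitting is part of the protocol. Here the corresponding restriction is proved to be necessary.

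Our likelihood-ratio tests and change of measure come from quickest change detection (Lorden, 1971; Lai, 1998). Its decentralized version (Veeravalli, 2001) gives the sensors dedicated links to a fusion center. Linear programs that trade regret for divergence were used for a single learner by Graves and Lai (1997).

*Notations:* Logarithms are natural, $L=\log(1/\varepsilon)$, and $\langle w,f\rangle=\sum_{s,x}w(s,x)f(s,x)$ with $0\cdot\infty=0$. Norms are $\ell_1$. Asymptotics refer to $\varepsilon\to0$ with the model fixed.

## 3 Preliminaries and System Model

**Multi-agent MDP with a hidden mode.** There are $K$ agents, modes $1,\dots,J$, a state space $\mathcal S$, and a joint action space $\mathcal X=\prod_k\mathcal X_k$. All alphabets are finite. Suppose that at time $t$ the mode is $\theta_t=i$, the state is $s_t$, and the joint action is $x_t$. The team earns $r_i(s_t,x_t)$. The next state and the private signals $z_t=(z_t^1,\dots,z_t^K)$ are drawn from $W_i(\cdot|s_t,x_t)$.

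Agent $k$ observes only $y^k_t=(s_{t+1},z^k_t)$. Let $T_i$ and $Q_i^k$ be the marginals of $W_i$ for $s_{t+1}$ and $y_t^k$. A signal may carry information about the mode, the reward or other agents' actions, or it may be absent.

The mode is an autonomous irreducible Markov chain that jumps from $i$ to $j\ne i$ with probability $\varepsilon\lambda_{ij}$. It starts from its stationary law $\mu$. The initial state is fixed.

**Policies and loss.** A policy makes $x^k_t$ a function of $y^k_1,\dots,y^k_{t-1}$ and an independent shared random seed. The team's problem is
$$G(\varepsilon)=\sup_{\text{policies}}\ \liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n r_{\theta_t}(s_t,x_t).$$
Let $g_i$ be the optimal average reward of the ordinary MDP $(T_i,r_i)$, and define
$$\mathrm{Loss}(\varepsilon)=\sum_i\mu_ig_i-G(\varepsilon).$$
Under our assumptions, a team that is told the mode has loss $O(\varepsilon)$.

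**Assumptions.** A *decision rule* is a map $u:\mathcal S\to\mathcal X$.

- **A1.** In each mode, every decision rule induces a single recurrent class. The support of $T_i(\cdot|s,x)$ does not depend on $i$.

The average-reward optimality equation then has a solution $h_i$ (Puterman, 1994, Section 8.4). This means that the gaps
$$\Delta_i(s,x)=g_i+h_i(s)-r_i(s,x)-\sum_{s'}T_i(s'|s,x)h_i(s')$$
satisfy $\min_x\Delta_i(s,x)=0$ for every $s$.

- **A2.** For each $i$ and $s$, exactly one joint action $\pi_i(s)$ has zero gap.

For rule $u$ in mode $j$, let $w_{j,u}$, $p_{j,u}$ and $q^k_{j,u}$ be the stationary laws of $(s_t,x_t)$, $(s_t,s_{t+1})$ and $(s_t,y^k_t)$. Write $p_i=p_{i,\pi_i}$ and $q^k_i=q^k_{i,\pi_i}$. Let $R_i$ be the recurrent class of $\pi_i$.

- **A3.** The laws $p_1,\dots,p_J$ are distinct.
- **A4.** If $j\neq j'$, $\lambda_{ij}\lambda_{ij'}>0$ and $q^k_{j,\pi_i}=q^k_{j',\pi_i}$, then both laws equal $q^k_i$.

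A4 says that an agent who notices a change unaided can tell which change it was. It allows agents who notice nothing. For example, it holds when transitions do not depend on the mode, each agent's signal is its own component of the mode, and components change one at a time.

## 4 The Price of Communicating Through Actions

This section states the results. Their proofs are in Appendix B.

Fix an old mode $i$ and a new mode $j\ne i$. Agent $k$ *deviates* at $(s,x)$ if $x^k\ne\pi_i^k(s)$. A pair or a rule is *allowed for* a set $A$ of agents if no agent outside $A$ deviates in it. Let $\mathcal W_{ij}(A)$ be the cone of vectors $w\ge0$, supported on pairs allowed for $A$, such that
$$\sum_x w(s',x)=\sum_{s,x}w(s,x)T_j(s'|s,x)\quad\text{for all }s'. \tag{1}$$
These are unnormalized occupation measures, and they satisfy $\langle w,\Delta_j\rangle=\langle w,g_j-r_j\rangle$. Define the evidence that agent $k$ receives in one step, and the set of agents who must eventually change their behavior:
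$$d^k(s,x)=D\big(Q^k_j(\cdot|s,x)\,\big\|\,Q^k_i(\cdot|s,\pi_i(s))\big)\in[0,\infty],$$
$$N_{ij}=\{k:\pi^k_j(s)\neq\pi^k_i(s)\text{ for some }s\in R_j\}.$$

A *cascade* is a list $k_1,\dots,k_n$ of distinct agents that contains $N_{ij}$, together with vectors $w_a\in\mathcal W_{ij}(\{k_1,\dots,k_a\})$ for $0\le a<n$, such that
$$\langle w_0+\dots+w_{a-1},\,d^{k_a}\rangle\ge1,\qquad a=1,\dots,n. \tag{2}$$
The *price* of the change is
$$c_{ij}=\inf_{\text{cascades}}\ \sum_{a<n}\langle w_a,\Delta_j\rangle,$$
with $c_{ij}=\infty$ if there is no cascade. When the divergences are finite, this is a minimum of finitely many linear programs, one for each list.

**Theorem 1.** *Assume A1–A4, and suppose $c_{ij}<\infty$ for all $i\ne j$. Then*
$$\mathrm{Loss}(\varepsilon)=\big(\kappa+o(1)\big)\,\varepsilon\log\frac1\varepsilon,\qquad \kappa=\sum_{i\ne j}\mu_i\lambda_{ij}c_{ij}.$$
*The lower bound does not need A3 or A4. If $|\mathcal S|\ge2$, all the hypotheses hold for Lebesgue-almost every choice of $(W_i,r_i)_{i\le J}$.*

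The mode has entropy rate asymptotic to $\varepsilon L\sum\mu_i\lambda_{ij}$, so $c_{ij}$ is a price per nat. Only the marginals $Q^k$ enter it, so correlation between private signals has no leading-order value. A list may include agents outside $N_{ij}$, who act as temporary helpers or relays.

Finiteness of $c_{ij}$ is easy to test. Put $A_0=\emptyset$ and
$$A_{a+1}=A_a\cup\{k:q^k_{j,u}\ne q^k_i\text{ for some rule }u\text{ allowed for }A_a\}. \tag{3}$$
The sequence is constant from $A_{ij}:=A_K$ onward.

**Lemma 1.** *Under A1 and A2, $c_{ij}<\infty$ if and only if $N_{ij}\subseteq A_{ij}$.*

When this test fails, the team may still be able to find a change by looking for it. Let $R_*$ be the set of states reachable from $R_i$ under arbitrary actions. It does not depend on $i$, since every $R_i$ is reachable from every state.

Start from $B=\emptyset$. Add agent $k$ to $B$ whenever the law of $(s',z^B)$ under $W_i(\cdot|s,x)$ varies with $x^k$, for some $s\in R_*$ and some fixed actions of the others. The final set $B_i$ consists of the agents who can be heard, directly or through others. Call $(i,j)$ *separable* if $W_i$ and $W_j$ give different laws to $(s',z^{B_i})$ at some $(s,x)$ with $s\in R_*$.

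**Theorem 2.** *Assume A1–A3, and suppose $\lambda_{ij}>0$ for all $i\ne j$. Exactly one of the following holds.*

1. *Every $c_{ij}$ is finite, and $\mathrm{Loss}(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$.*
2. *Some $c_{ij}$ is infinite, every pair is separable, and $\mathrm{Loss}(\varepsilon)=\Theta(\sqrt\varepsilon)$.*
3. *Some pair is not separable, and $\mathrm{Loss}(\varepsilon)=\Theta(1)$.*

We next return to the action-state channel. Wu et al. express $C(V)$ as the maximum of a mutual information $I(w,T)$ over occupation measures with reward at least $V$. To compute its gradient, they introduce the tangent
$$l(w,w',T)=\sum_{s,x}w(s,x)\,D\big(T(\cdot|s,x)\,\|\,P_{w'}(\cdot|s)\big),$$
where $P_{w'}$ is the state kernel induced by $w'$. Their Lemma 2 shows that $l(w,w',T)\ge I(w,T)$. It is this tangent that sets the price of coordination.

**Corollary 1.** *Assume A1 and A2, with $K=2$ and transitions that do not depend on the mode. Let $z^1_t=\theta_t$, and let agent 2 have no signal. Suppose $2\in N_{ij}$ and $R_i=\mathcal S$. Freeze agent 2 at $\pi^2_i$. Let $T$, $\mathcal W$ and $C(V)$ be the kernel, occupation measures and capacity-reward function of the resulting MDP with reward $r_j$. Then*
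$$c_{ij}=\inf_{w\in\mathcal W}\frac{g_j-\langle w,r_j\rangle}{l(w,w_{i,\pi_i},T)}\ \le\ \inf_{V\text{ feasible}}\frac{g_j-V}{C(V)}.$$

The right-hand side is the price per nat of coding at capacity. Section 6 shows that it can exceed the true price by an arbitrarily large factor.

Finally, we compare with dedicated channels. Put $\Delta^0_{ij}=\langle w_{j,\pi_i},\Delta_j\rangle$ and $D^k_{ij}=\langle w_{j,\pi_i},d^k\rangle$. Define $D^{\rm all}_{ij}$ in the same way for an observer who sees every signal.

**Corollary 2.** *Assume the hypotheses of Theorem 1.*

*(a) We have $c_{ij}\ge\Delta^0_{ij}/\max_kD^k_{ij}$. Equality holds if each agent is also given a noiseless broadcast link with a fixed positive charge per non-idle symbol.*

*(b) If all signals are shared for free, Theorem 1 holds with $c_{ij}=\Delta^0_{ij}/D^{\rm all}_{ij}$.*

With conditionally i.i.d. signals and mode-independent transitions, $D^{\rm all}_{ij}=KD^1_{ij}$. In that case any fixed charge, however small, multiplies the leading coefficient by $K$ relative to free sharing.

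## 5 The Cascade Policy: An Asymptotically Optimal Scheme

This section describes the policy behind Theorem 1. It must execute a cascade although the agents share no knowledge of when the change occurred or what it was. It must also recover from errors at negligible cost. Fix $\delta\in(0,1)$ and set
$$F=\lceil L^{9/8}\rceil,\qquad m=\lceil L^{1/2}\rceil,\qquad \nu=\lceil L^{1/4}\rceil.$$

**1) Overall workflow.** Time is divided into frames of length $F$. A *register*, computed from the public states alone, holds an estimate of the mode. All other memory is erased between frames. A frame opens with ballots that check the register and select an *incumbent* $i$. In the rest of the frame, called the *main part*, each agent follows $\pi_i$ until it wakes.

**2) Labels.** The *public label* of a time interval is the law among the $p_{j,u}$ nearest to the empirical law of $(s_t,s_{t+1})$. Agent $k$'s label is defined likewise from the $q^k_{j,u}$.

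An interval with a fixed mode and rule is *typical* if the empirical law of $(s_t,s_{t+1},z_t)$ is within $\eta$ of its stationary law. We take $\eta>0$ small enough that typical intervals have correct labels. A *slot* is an interval of length $O(L)$, long enough to be atypical with probability at most $\varepsilon^3$.

If the last slot of a frame has public label $p_j$, the register becomes $j$. If its label is none of $p_1,\dots,p_J$, the register becomes the incumbent.

**3) Ballots.** A ballot on candidate $i$ has $K+1$ rounds, each with one slot for every decision rule. Agent $k$ is *alarmed* if one of its labels in an earlier round of the ballot differed from $q^k_i$. In the slot for $u$, alarmed agents play their components of $u$, and the others play $\pi_i$. The ballot passes if every public label is $p_i$.

Candidates are tried in cyclic order, starting from the register, until one passes or $J$ have been tried. The last one tried is the incumbent. This takes $O(L)$ steps.

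**4) Scripts.** For each pair with $\lambda_{ij}>0$, take a cascade of cost at most $c_{ij}+\delta$ and multiply it by $1+3\delta$. Decompose its vectors, in order, into positive multiples of the $w_{j,u}$ (Lemma 2(c) below). This gives rules $u_1,\dots,u_n$ and weights $t_1,\dots,t_n>0$. Let $u_{n+1}$ be the rule in which $N_{ij}$ follows $\pi_j$ and the other agents follow $\pi_i$. Then
$$\sum_{a\le n}t_a\langle w_{j,u_a},\Delta_j\rangle\le c'_{ij}:=(1+3\delta)(c_{ij}+\delta), \tag{4}$$
$$\sum_{b<a}t_b\langle w_{j,u_b},d^k\rangle\ge1+3\delta\quad\text{whenever $k$ deviates in $u_a$, }a\le n+1. \tag{5}$$

The main part is cut into *blocks* of length $m$, numbered from 1. Script $(i,j)$ has stages $a=1,\dots,n+1$. Stage $a$ opens with a *header*: $u_a$ for $j+1$ blocks, then $\pi_i$ for one block. It continues with $u_a$ for $\lceil t_aL/m\rceil$ blocks, or to the end of the frame if $a=n+1$. An agent's *waking time* is the start of the first stage in which it deviates, if there is one.

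**5) Decoding and waking.** Agent $k$ calls the label $q_i^k$ *null*. It waits for its first run of at least two consecutive non-null blocks. Say this run starts at block $b$.

- If the run ends with length $j+1\le J+1$, the agent guesses mode $j$. It identifies the run with the first header of script $(i,j)$ for which $q^k_{j,u_a}\ne q^k_i$. This determines the start of the script.
- If the run reaches length $J+2$, the agent guesses the mode $j$ with $\lambda_{ij}>0$ for which $q^k_{j,\pi_i}$ is the label of block $b+1$. By A4 there is at most one. It guesses that the script starts just after block $\sigma(b)=\nu(\lceil b/\nu\rceil+1)$.

At the waking time implied by its guess, the agent tests whether
$$\prod_t Q^k_j\big(y^k_t|s_t,u_{[t]}(s_t)\big)>e^{(1+\delta)L}\prod_tQ^k_i\big(y^k_t|s_t,\pi_i(s_t)\big). \tag{6}$$
The products run over the steps since the guessed start, and $u_{[t]}$ is the scripted rule at time $t$. If (6) holds, the agent follows the script for the rest of the frame. In every other case it keeps $\pi_i$. This includes a guess that is undefined, comes too late, or puts the start outside the main part.

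## 6 Examples

**Example 1: When to signal.** There are two modes $\theta\in\{0,1\}$ with $\lambda_{01}=\lambda_{10}=1$, and two agents with binary actions. The next state is the joint action with each bit flipped independently with probability $p\in(0,1/2)$. The reward is $\mathbf 1\{x^2=\theta\}-ax^1$ with $a>0$, so agent 1's action is useful only as a signal. Agent $k$ sees the mode through an independent binary symmetric channel whose two rows have divergence $e_k$, where $e_1>e_2>0$.

Put $D=(1-2p)\log\frac{1-p}p$. While agent 2 follows the old policy, the gap is $1+ax^1$ and $d^k=e_k+Dx^1$. Solving (2) gives
$$\kappa=\frac1{e_1}+\Big(1-\frac{e_2}{e_1}\Big)\min\Big\{\frac1{e_2},\ \frac{1+a}{e_2+D}\Big\}.$$
With the signaling action removed, the coefficient is $1/e_2$. Communication through actions therefore improves the leading term exactly when $D/a>e_2$.

With a perfectly informed agent 1 and an uninformed agent 2, the same calculation gives $\kappa=(1+a)/D$. This tends to 0 as $p\to0$. The capacity-based price in Corollary 1 stays at least $1/\log2$.

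**Example 2: The other regimes.** Keep agent 1 perfectly informed and agent 2 uninformed. Suppose the first state bit is a fair coin unless agent 2 takes an additional costly listening action. Then $A_{ij}=\{1\}$ and both pairs are separable, so the loss is $\Theta(\sqrt\varepsilon)$. If that bit is always a fair coin, neither pair is separable, and the loss is $\Theta(1)$.

## 7 Conclusion

Under A1–A4, whenever cascades exist, we determined the leading-order loss of a team that communicates through actions in a slowly switching MDP. Under A1–A3 and positive switching rates, we also classified the remaining cases.

The results are asymptotic and rely on a commonly observed state. They exclude ties between optimal actions, which can provide a free channel and let agents pool evidence before any of them is convinced. The price in that case remains open.

## Appendix A: Notation and Definitions

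| Symbol | Meaning |
|---|---|
| $\Delta_t=\Delta_{\theta_t}(s_t,x_t)$ | Regret at time $t$ |
| $R_i(A)$ | States reachable from $R_i$ by actions allowed for $A$ |
| $N_{ij}$ | Agents who must change their behavior |
| $A_{ij}$ | Agents who can be woken |
| $B_i$ | Agents who can be heard |

A *change at time $t$* means $\theta_t\neq\theta_{t-1}$. The mode is autonomous, so conditioning on its path leaves the kernels $W_{\theta_t}$ intact. Implied constants and $o(\cdot)$ terms depend only on the model and on the fixed parameters of Section 5. In the converses they are uniform over policies and times.

## Appendix B: Technical Proofs

### B.1 Basic Facts and Proof of Lemma 1

**Lemma 2.** *Assume A1 and A2.*

*(a) $\mathrm{Loss}(\varepsilon)=\inf_{\text{policies}}\limsup_n\frac1n\sum_{t\le n}\mathbb E\Delta_t+O(\varepsilon)$.*

*(b) Play rule $u$ for $n$ steps in mode $j$, from any state. The expected regret is $n\langle w_{j,u},\Delta_j\rangle+O(1)$. The interval is atypical with probability $O(e^{-cn})$, where $c>0$ depends on $\eta$.*

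*(c) The cone $\mathcal W_{ij}(A)$ is generated by the $w_{j,u}$ with $u$ allowed for $A$. It contains a vector $w^A$ that is positive on every allowed pair with $s\in R_i(A)$.*

*(d) $\langle w_{j,u},d^k\rangle=0$ if and only if $q^k_{j,u}=q^k_i$.*

*Proof.* (a) By the definition of the gaps,
$$\mathbb E\,r_{\theta_t}(s_t,x_t)=\sum_i\mu_ig_i-\mathbb E\Delta_t+\mathbb E[h_{\theta_t}(s_t)-h_{\theta_t}(s_{t+1})].$$
Replacing the last $\theta_t$ by $\theta_{t+1}$ costs $O(\varepsilon)$, and the sum then telescopes.

(b) The Poisson equation of a finite unichain Markov chain has a solution. Hence any centered additive functional of $(s_t,s_{t+1},z_t)$ is a martingale with bounded increments plus a bounded term. Take expectations, or apply Azuma's inequality.

(c) Restricting to allowed actions leaves a unichain MDP. The extreme points of its occupation polytope are stationary measures of deterministic rules (Puterman, 1994, Section 8.8). Choosing uniformly among the allowed actions makes $R_i(A)$ a closed irreducible class, because $\pi_i$ leads from every state to $R_i$. Let $w^A$ be the resulting occupation measure.

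(d) Equality of the laws makes the kernels agree on the recurrent class of $u$, so the divergence vanishes. Conversely, suppose the kernels agree there. Then the stationary state law of $(j,u)$ is also stationary for $(i,\pi_i)$. The latter has only one stationary law, so $q^k_{j,u}=q^k_i$. ∎

*Proof of Lemma 1.* Suppose a cascade exists and $k_1,\dots,k_{a-1}\in A_{ij}$. By (2) and Lemma 2(c,d), some rule $u$ allowed for $A_{ij}$ has $q^{k_a}_{j,u}\ne q_i^{k_a}$. Thus $k_a\in A_{ij}$, and induction gives $N_{ij}\subseteq A_{ij}$.

Conversely, list $A_{ij}$ in order of entry in (3). Let $w_{a-1}$ be a large multiple of $w_{j,u}$, where $u$ is the rule through which $k_a$ entered. This is a cascade if $N_{ij}\subseteq A_{ij}$. ∎

### B.2 Tools for the Converses

Fix a policy and a window length $H\le1/\varepsilon$ with $H\to\infty$. For each fixed $\varepsilon$, take a subsequence of horizons along which the finitely many time averages below converge. Write $\operatorname{avg}$ for their limits, and put $\varrho=\operatorname{avg}\mathbb E\Delta_t$. By Lemma 2(a), it suffices to bound $\varrho$ from below.

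Let $P_t^{ij}$ be the law conditioned on $\theta_{t-1}=i$ and on the mode being $j$ throughout the window $[t,t+H)$. We allow $j=i$. The *history* consists of the seed, the states up to $s_t$, and all signals before time $t$. Its law under $P^{ij}_t$ does not depend on $j$.

Let $\Gamma$ be the total regret in the window, and let $e_H=(1-\varepsilon\max_i\sum_{j\ne i}\lambda_{ij})^H$. This factor is bounded away from 0, and it tends to 1 if $\varepsilon H\to0$. Each time lies in at most $H$ windows. Windows that begin with a change and contain no further change are disjoint. These two facts give
$$H\varrho\ge\mu_ie_H\operatorname{avg}E^{ii}_t\Gamma,\qquad \varrho\ge\varepsilon e_H\sum_{i\ne j}\mu_i\lambda_{ij}\operatorname{avg}E^{ij}_t\Gamma. \tag{7}$$

Fix $i$. Let $\alpha_t$ be the $P^{ii}_t$-probability that some agent deviates in the window, and let $\beta_t=P^{ii}_t(s_t\notin R_i)$. Then
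$$\operatorname{avg}\alpha_t=O(H\varrho),\qquad\operatorname{avg}\beta_t=O(\varrho+\varepsilon). \tag{8}$$
The first bound follows from (7) and A2. For the second, let $\phi_i(s)$ be the expected time to reach $R_i$ under $\pi_i$ in mode $i$. By A2 there is a constant $C_0$ such that, for all $i,s,x$,
$$\mathbf 1\{s\notin R_i\}\le\phi_i(s)-\sum_{s'}T_i(s'|s,x)\phi_i(s')+C_0\Delta_i(s,x).$$
Telescope as in Lemma 2(a), and use $P(\theta_t\ne\theta_{t-1})=O(\varepsilon)$.

Now fix $j\neq i$ with $\lambda_{ij}>0$. Let $\tau_k$ be the first time from $t$ onward at which agent $k$ deviates, and put
$$\iota^k_v=\log\frac{Q^k_j(y^k_v|s_v,x_v)}{Q^k_i(y^k_v|s_v,\pi_i(s_v))}.$$

**Lemma 3.** *For every agent $k$ and every real $a$,*
$$P^{ij}_t\Big(\tau_k<t+H,\ \sum_{t\le v<\tau_k}\iota^k_v\le a\Big)\le e^a\alpha_t.$$

*Proof.* Keep the law of the history, and define two auxiliary continuations.

Under $P^0$, the mode is $i$ and every action is overwritten by $\pi_i$. This process agrees with $P^{ii}_t$ until some agent's policy first prescribes a deviation. Hence the probability that $k$'s policy prescribes a deviation in the window is at most $\alpha_t$.

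Under $\tilde P$, the agents follow their policies, but $y^k_v$ is drawn from $Q_i^k(\cdot|s_v,\pi_i(s_v))$. The other signals are drawn from $W_j(\cdot|s_v,x_v)$ conditioned on $y_v^k$, or arbitrarily if this is undefined.

Given the history, $\tau_k$ depends only on $k$'s observations. These have the same law under $\tilde P$ and $P^0$, so $\tilde P(\tau_k<t+H)\le\alpha_t$. Consider a trajectory stopped at $\tau_k$ that has positive $P^{ij}_t$-probability and satisfies $\sum\iota^k_v\le a$. Its $P^{ij}_t$-probability is $\exp(\sum\iota^k_v)\le e^a$ times its $\tilde P$-probability. Sum over these trajectories and average over the history. ∎

Within the window, consider the martingales whose increments are
$$\mathbf 1\{s_v=s\}\big(\mathbf 1\{s_{v+1}=s'\}-T_{\theta_v}(s'|s,x_v)\big),\qquad s,s'\in\mathcal S.$$
Under $P_t^{ij}$, include also those with increments $\iota^k_v-d^k(s_v,x_v)$, replaced by 0 when $d^k(s_v,x_v)=\infty$. Let $\mathcal G$ be the event that all of them stay within $H^{2/3}$ of zero. The increments are bounded, so Doob's inequality shows that $\mathcal G$ has probability $1-o(1)$.

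**Lemma 4.** *On $\mathcal G$, the following hold under $P^{ij}_t$.*

*(a) Let $f$ count the state-action pairs in a subinterval in which only agents in $A$ deviate. Then $\|f-w\|=o(H)$ for some $w\in\mathcal W_{ij}(A)$. If the states of the subinterval lie in $R_i(A)$, we may also require $w\ge f$.*

*(b) If some agent in $N_{ij}$ never deviates in the window, then $\Gamma\ge\gamma H$ for small $\varepsilon$. Here $\gamma>0$ depends only on the model.*

*Proof.* (a) The vector $f/H$ has mass at most 1, has allowed support, and satisfies (1) up to $O(H^{-1/3})$. By compactness, its distance to $\mathcal W_{ij}(A)$ tends to zero uniformly. For the second claim, add $o(H)w^A$ to the approximating vector.

(b) Let $k$ be that agent, and let $A$ contain all the others. By A1 and A2, the only probability vector satisfying (1) with $\langle w,\Delta_j\rangle=0$ is $w_{j,\pi_j}$. It is not in $\mathcal W_{ij}(A)$, because $k\in N_{ij}$. So $\langle w,\Delta_j\rangle$ has a positive minimum over the probability vectors in $\mathcal W_{ij}(A)$. Apply (a) to the whole window. ∎

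### B.3 Proof of Theorem 1

**Converse.** Take $H=\lceil C_1L\rceil$, where $C_1>0$ and $\gamma C_1\ge\max c_{ij}$. We may assume $\varrho\le\varepsilon L^2$. By (8), $\operatorname{avg}\alpha_t=O(\varepsilon L^3)$ and $\operatorname{avg}\beta_t=o(1)$.

Fix a pair with $\lambda_{ij}>0$, and apply Lemma 3 with $a=L-L^{2/3}$. We have $e^a\operatorname{avg}\alpha_t\to0$. Hence, with time-averaged $P^{ij}_t$-probability $1-o(1)$, the event $\mathcal G$ holds, $s_t\in R_i$, and every agent that deviates in the window satisfies
$$\sum_{t\le v<\tau_k}d^k(s_v,x_v)\ge(1-o(1))L. \tag{9}$$
Indeed, (9) is trivial if a term is infinite. Otherwise it follows from $\sum\iota^k_v>a$ and $\mathcal G$.

We claim that $\Gamma\ge(c_{ij}-o(1))L$ on this event. If some agent in $N_{ij}$ never deviates, this is Lemma 4(b). Otherwise, list the deviating agents as $k_1,\dots,k_n$ in order of first deviation, breaking ties arbitrarily, and put $\tau_{k_0}=t$.

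During $[\tau_{k_a},\tau_{k_{a+1}})$, only $k_1,\dots,k_a$ deviate, and the state lies in $R_i(\{k_1,\dots,k_a\})$. Lemma 4(a) gives vectors $w_a\in\mathcal W_{ij}(\{k_1,\dots,k_a\})$ that dominate the counts of these intervals and exceed them by $o(L)$. By (9), the vectors $(1+o(1))w_a/L$ satisfy (2). They form a cascade of cost at most $\Gamma/L+o(1)$, which proves the claim.

The second inequality in (7) now gives $\varrho\ge(\kappa-o(1))\varepsilon L$.

**Achievability.** We analyze the policy of Section 5 in four steps.

*Step 1: ballots.* Suppose the mode is constant during a ballot on $i$ and all its slots are typical. If the mode is $i$, nobody is alarmed, the regret is zero, and the ballot passes.

If the mode is $j\ne i$, induction shows that the alarmed set after $a$ rounds is the set $A_a$ of (3). In round $K+1$ it contains $N_{ij}$, by Lemma 1. The rule played in the slot for $\pi_j$ then agrees with $\pi_j$ on $R_j$. Its public label is $p_j\neq p_i$, so the ballot fails.

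*Step 2: false alarms.* Suppose the mode equals the incumbent $i$. Overwrite all actions by $\pi_i$, which alters nothing before the first waking. For each agent, guessed mode and guessed start, (6) has probability at most $\varepsilon^{1+\delta}$ by Markov's inequality. So the probability that anyone wakes before the next change is $O(F\varepsilon^{1+\delta})$.

With Step 1, this settles a frame that contains no change. Except with probability $O(F\varepsilon^{1+\delta})$, the frame ends with the correct register, and its regret is zero if it began with the correct register and $O(L)$ otherwise.

*Step 3: one change.* Choose $H_0=O(L)$ larger than $3\nu m$, plus one slot, plus the length of any script through its last header. Suppose the incumbent is $i$, $\lambda_{ij}>0$, and one of the following holds:

- The mode is $j$ throughout the main part. In this case put $b_0=0$.
- The main part has exactly one change, from $i$ to $j$. It occurs at least $H_0$ steps before the end, in a block $b_0$ that is not a multiple of $\nu$.

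We show that the main part has expected regret at most $(c'_{ij}+o(1))L$, and that the new register is $j$ with probability $1-o(1)$.

Consider the *ideal process*, in which everyone plays $\pi_i$ through block $\sigma(b_0+1)$ and then follows script $(i,j)$. The waiting time and the headers contribute $O(\nu m)=o(L)$ to its regret. The last rule has the same stationary laws as $\pi_j$. By (4) and Lemma 2(b), the ideal process has both of the claimed properties.

Except with probability $O(Fe^{-cm})$, all its complete blocks other than $b_0$ are typical. We check that on this event every agent's policy prescribes its ideal actions.

First suppose $q^k_{j,\pi_i}\ne q^k_i$. Agent $k$'s first run starts at $b\in\{b_0,b_0+1\}$, with $b=1$ if $b_0=0$. For small $\varepsilon$, it reaches length $J+2$ before the script starts. Block $b+1$ identifies $j$ by A4. The condition on $b_0$ gives $\sigma(b)=\sigma(b_0+1)$, so the guess is correct.

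Now suppose $q^k_{j,\pi_i}=q^k_i$. Apart from the isolated block $b_0$, all of $k$'s labels are null until the first stage with $q^k_{j,u_a}\neq q^k_i$. That stage's header gives a run of length exactly $j+1$, so the guess is again correct. By (5) and Lemma 2(d), this header ends before $k$'s waking time, if it has one. If no such stage exists, $k$ makes no guess, and by (5) the script never asks it to deviate.

It remains to check (6). Truncate each one-step log-likelihood ratio from above at a level $M$. The result is bounded on the outcomes that can occur. Its stationary mean under $u_a$ increases to $\langle w_{j,u_a},d^k\rangle$ as $M\to\infty$. Fix $M$ so that the truncated versions of the finitely many sums (5) are at least $1+2\delta$. Then choose $\eta$ small enough that typical blocks give a total of at least $(1+\frac32\delta)L-O(m)$, where $O(m)$ covers headers and rounding. Thus (6) holds at every waking time.

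The real and ideal processes therefore coincide on this event. Its complement adds $O(F^2e^{-cm})=o(1)$ to the expected regret.

*Step 4: accounting.* Consider a frame that begins with the correct register $i$ and contains exactly one change, to $j$. There are four possibilities.

- The change falls in the first ballot, which covers $O(L)$ times. If that ballot passes, Step 3 applies with $b_0=0$. If it fails, the later ballots find $j$ except with probability $O(\varepsilon^3)$. The expected regret is $O(L)$.
- The change falls in the last $H_0$ steps. The expected regret is $O(L)$ by Step 2.
- The change falls in a block whose index, counted from the end of the first ballot, is a multiple of $\nu$. There are at most $F/\nu$ such times, and the regret is $O(F)$.
- Otherwise, the first ballot passes with zero regret except with probability $O(\varepsilon^3)$, and Step 3 applies.

Let $\xi_n$ be the probability that the register entering frame $n$ differs from the mode at the end of the previous frame. The first three cases cover $o(F)$ times, so
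$$\xi_{n+1}\le O(F\varepsilon^{1+\delta})+o(\varepsilon F)+O(\varepsilon^2F^2)+O(\xi_n\varepsilon F).$$
Hence $\xi_n=o(\varepsilon F)$ after the first few frames. The expected regret of each later frame is at most
$$\varepsilon\sum_{i\ne j}\mu_i\lambda_{ij}\Big[F(c'_{ij}+o(1))L+O(L^2)+O(F^2/\nu)\Big]+O\big(F^2\varepsilon^{1+\delta}+\xi_nL+\varepsilon^2F^3\big).$$
Since $L=o(F)$ and $F/\nu=o(L)$, the regret per step is at most $(\sum\mu_i\lambda_{ij}c'_{ij}+o(1))\varepsilon L$. Let $\delta\to0$ and apply Lemma 2(a).

**Genericity.** Let $|\mathcal S|\ge2$. For almost every $(W_i)$, all entries are positive and $T_i(\cdot|s,x)\ne T_j(\cdot|s,x')$ whenever $i\ne j$. Then A1 holds, and $p_{i,u}\neq p_{j,u'}$ for all rules $u,u'$. This gives A3 and A4, and it puts every agent in $A_{ij}$.

If A2 fails, some rule $u$ has zero gaps and some pair $(s,x)$ with $x\neq u(s)$ also has zero gap. Now $g_i$, and $h_i$ up to a constant, are linear in the rewards along $u$. The tie is therefore a nontrivial linear equation in $r_i$. The finitely many such equations define a null set. ∎

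### B.4 Proof of Theorem 2

The conditions in the three cases are exhaustive, and the three conclusions are incompatible. It suffices to derive each conclusion from its condition.

**Case 1.** Run ballots back to back. Keep the candidate after a pass, and advance it cyclically after a failure. Step 1 above did not use A4. It shows that a ballot has zero regret unless it, or one of the $J$ ballots before it, contains a change or an atypical slot. This has probability $O(\varepsilon L)$, so the regret per step is $O(\varepsilon L)$.

**Case 2, lower bound.** Let $c_{ij}=\infty$ and $H=\lceil\varepsilon^{-1/2}\rceil$. For $k\notin A_{ij}$, Lemma 2(c,d) gives $\langle w^{A_{ij}},d^k\rangle=0$. So $d^k$ vanishes on every pair allowed for $A_{ij}$ with state in $R_i(A_{ij})$.

If $s_t\in R_i$, it follows that $\iota^k_v=0$ for all $k\notin A_{ij}$ until the first deviation by an agent outside $A_{ij}$. By Lemma 3 with $a=0$, the $P^{ij}_t$-probability of such a deviation in the window is at most $K\alpha_t+\beta_t$. If there is none, some agent in $N_{ij}$ never deviates, by Lemma 1. Lemma 4(b), (7) and (8) then give
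$$\varrho\ge\varepsilon e_H\mu_i\lambda_{ij}\gamma H\big(1-O(H\varrho)-o(1)\big).$$
Hence $\varrho=\Omega(\sqrt\varepsilon)$.

**Case 2, upper bound.** We first show that a separable pair can be distinguished from the states alone. That is, for some starting state in $R_*$, some deterministic finite-horizon policy gives the state path different laws in the constant modes $i$ and $j$.

Suppose not. We prove by induction along the construction of $B_i$ that, for all such policies and starting states, the path of $(s,z^B)$ has the same law in both modes. This holds for $B=\emptyset$ by supposition. Whenever it holds for $B$, one-step policies show that the two kernels of $(s',z^B)$ agree on $R_*$. In particular, $T_i=T_j$ there.

Let $k$ be the next agent added. There are $s^\circ\in R_*$ and actions $x,x'$, differing only in coordinate $k$, under which some outcome $y$ of $(s',z^B)$ has probabilities $a\ne a'$. Fix an $n$-step policy, a path $\chi$ of $(s,z^B)$, and a sequence $\zeta$ of signals for $k$.

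Extend the policy as follows. The team plays fixed actions that follow a route from the last state of $\chi$ to $s^\circ$ with probability $\rho>0$. It then plays $x$, except that agent $k$ uses its component of $x'$ if its first $n$ signals were $\zeta$. The probability of seeing $\chi$, then the route, then $y$ is
$$\rho\big[aP(\chi)+(a'-a)P(\chi,\zeta)\big].$$
This probability is the same in both modes, and so are $\rho$, $a$, $a'$ and $P(\chi)$. Hence $P(\chi,\zeta)$ is the same too, which completes the induction. At $B=B_i$ the kernels agree, contradicting separability.

The team can steer to any state of $R_*$ with probability one, whatever the mode, by following shortest paths in the transition graph. It can therefore repeat each distinguishing experiment many times and test every pair of modes. Truncating this procedure gives a *probe* whose length does not depend on $\varepsilon$. Its public output equals a constant mode with probability at least $3/4$, from any starting state.

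Use frames of length $F'=\lceil\varepsilon^{-1/2}\rceil$ and a public register. Each frame opens with probes, stopping as soon as the outputs equal to the register outnumber the others. If this has not happened after $\lceil8L\rceil$ probes, the register becomes the most frequent output. The team then plays the optimal rule for the register.

Consider a frame with no change. By Hoeffding's inequality, the probability that at most half of $n$ probes are correct is at most $e^{-n/8}$. So a correct register uses $O(1)$ probes on average and is lost with probability at most $\varepsilon$. For a wrong register, the lead of its outputs is dominated by a random walk with up-probability $1/4$. That walk ever reaches $+1$ with probability $1/3$. The register is therefore corrected with probability at least $2/3-\varepsilon\ge1/2$.

The probability of a wrong register thus obeys $\xi_{n+1}\le\xi_n/2+O(\varepsilon F')$, so it is eventually $O(\sqrt\varepsilon)$. The expected regret per frame is then $O(1)$, which is $O(\sqrt\varepsilon)$ per step.

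**Case 3.** Let $(i,j)$ be non-separable, and put $B=B_i$ and $H=\lfloor1/\varepsilon\rfloor$. On the closed set $R_*$, the kernel of $(s',z^B)$ is the same in both modes and depends only on $(s,x^B)$. The actions $x^B$ depend only on the history and the path of $(s,z^B)$. So, given a history with $s_t\in R_i$, the state path in the window has the same law under $P^{ii}_t$ and $P^{ij}_t$.

In mode $\theta$, the only probability vector that is flow-balanced and has zero gap is $w_{\theta,\pi_\theta}$. By compactness, there is $\eta'>0$ with the following property for small $\varepsilon$ and $\theta\in\{i,j\}$. On $\mathcal G\cap\{\Gamma\le\eta'H\}$, the empirical law of $(s_v,s_{v+1})$ is at distance less than $\frac12\|p_i-p_j\|$ from $p_\theta$. This radius is positive by A3, and the two neighborhoods are disjoint. Therefore
$$P^{ii}_t(\Gamma>\eta'H)+P^{ij}_t(\Gamma>\eta'H)\ge1-\beta_t-o(1).$$
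By (7), the time average of the left side is $O(\varrho)$. With (8), this gives $\varrho=\Omega(1)$. The matching upper bound holds because rewards are bounded. ∎

### B.5 Proofs of the Corollaries

*Corollary 1.* In any cascade, the vectors used before agent 2 wakes sum to some $w\in\mathcal W_{ij}(\{1\})$ with $\langle w,d^2\rangle\ge1$. Conversely, $d^1\equiv\infty$, so any such $w$ gives a cascade with list $(1,2)$ and an arbitrarily small $w_0$. Normalize $w$ and note that $\langle w,d^2\rangle=l(w,w_{i,\pi_i},T)$. This proves the equality. For the inequality, take $w$ attaining $C(V)$ and use $l\ge I$. ∎

*Corollary 2.* First, some $D^k_{ij}$ is positive. If $N_{ij}\neq\emptyset$, this follows from $c_{ij}<\infty$. If $N_{ij}=\emptyset$, it follows from $p_{j,\pi_i}=p_j\ne p_i$, and in that case $c_{ij}=\Delta^0_{ij}=0$.

(a) The cone $\mathcal W_{ij}(\emptyset)$ is the ray through $w_{j,\pi_i}$. By (2), the mass of $w_0$ is at least $1/D^{k_1}_{ij}$, which gives the inequality. A charged link adds actions with positive gaps and preserves the hypotheses of Theorem 1. A non-idle symbol has $d^k=\infty$ for every listener, so all later vectors can be made arbitrarily small.

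(b) With shared signals the team is a single agent, whose price is $\Delta^0_{ij}/D^{\rm all}_{ij}$. This agent satisfies A4. Indeed, if two possible new modes $j\ne j'$ gave it the same law under $\pi_i$, they would give the same non-null law to an agent with $D^k_{ij}>0$. That contradicts A4 for the original team. ∎
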